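\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\uc}{\mathrm{uc}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\Pos}{\mathrm{Pos}}

\begin{document}
\mainmatter

\title{Hasse Diagrams of Arbitrary Lattices from Unit-Cost Joins: Optimal Expected Time\\ in Terms of Degree or Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hasse Diagrams of Arbitrary Lattices from Unit-Cost Joins}
\institute{}
\maketitle

\begin{abstract}
We compute the Hasse diagram of any $n$-element lattice, given only
its elements and a unit-cost join, in expected time
$\Oh(n\min\{\Delta\log_\Delta n,\ d+\log n\})$. Here $\Delta\geq2$
bounds the number of upper covers of an element, and the lattice has
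a meet-embedding into a product of $d$ chains. The algorithm never errs,
and knows neither parameter nor the embedding. Each of the two bounds is
worst-case optimal for its parameter, even if meets are available too.
The key step replaces the distributive lattice of the iPred algorithm
by a counting test on a decision tree.
\keywords{Lattices, Hasse diagrams, border algorithms, lower bounds}
\end{abstract}

\section{Introduction}

Several methods of data analysis first produce the elements of a finite
lattice and then need its Hasse diagram. In formal concept analysis (FCA)
\cite{GW} the diagram is the picture shown to the user, and in closed-set
mining it guides the construction of bases of association rules. Lattices
of partitions play a similar role for database dependencies. The number $n$
of elements is often exponential in the size of the data, so one wants a
running time close to linear in~$n$.

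For lattices of sets there are well-known solutions. Nourine and Raynaud
\cite{NR} spend time linear in $n$, multiplied by the size of a basis and the
cost of a set operation. The Border algorithm \cite{VML,ME} and its refinement
iPred \cite{BSVG} work from the list of closed sets alone.

Balc\'azar and T\^\i rn\u{a}uc\u{a} \cite{BT} posed the problem for an
arbitrary lattice, available as an abstract data type. Let $w$ be its width,
and let operations have unit cost. After a topological sort, their version of
Border takes time $\Oh(nw^2)$. Their version of iPred takes time $\Oh(nw)$,
provided that a join-embedding into a distributive lattice is supplied. Three
difficulties remain. Someone has to find the embedding. The sort is cheap when
a key such as the size of an intent is at hand, but can be quadratic in an
abstract lattice (Section~\ref{s:lower}). Above all, the width may be almost $n$:
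for a powerset, $nw$ is of order $n^2/\sqrt{\log n}$, although the diagram has
only $\Oh(n\log n)$ edges.

Work on sorting posets \cite{FT,DKMRV} is also governed by the width.
Daskalakis et al.~\cite{DKMRV} determine a poset with $\Oh(n(w+\log n))$
comparisons, disregarding the running time, or in time
$\Oh(nw^2\log n)$. Bounds in terms of the degree $\Delta$ are known for the
reconstruction of trees, where $\Theta(n\Delta\log_\Delta n)$ distance queries
are necessary and sufficient \cite{BG}. Munro, Sandlund and Sinnamon \cite{MSS}
address the converse of our problem: from a given Hasse diagram of degree
$\Delta$, they obtain meets and joins in time $\Oh(\Delta\log_\Delta n)$.

The present paper removes the need for a given embedding or a given sort,
and replaces the width by smaller parameters. Let every element have at most
$\Delta\geq 2$ upper covers, and let $d$ be the least number of chains into whose
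product the lattice has a meet-embedding; always $d\leq w$. Our main result,
Theorem~\ref{th:main}, is a randomized algorithm that never errs, uses only
joins, and, if these have unit cost, runs in expected time
\[
\Oh\bigl(n\cdot\min\{\Delta\log_\Delta n,\ d+\log n\}\bigr).
\]
It is told nothing about the lattice. In particular, it takes expected time
$\Oh(n(w+\log n))$ on every lattice, which is the iPred bound plus
$n\log n$ without the iPred hypothesis. It takes $\Oh(n\log n)$ on every
distributive lattice, and on every lattice with a bounded number of upper covers
per element, whatever the number of lower covers.

After the preliminaries in Section~\ref{s:prel}, Section~\ref{s:pivot} shows
that any decision tree that identifies the elements by questions ``is $z\leq x$?''
provides a sort, a border for each element, and a test for covers in constant
amortized time. This test is our central step. Like the one in \cite{NR}, it counts
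how often a candidate is generated. There, the count is compared with a quantity
read from a set representation. We have no such representation, and compare it with
the count of one earlier cover.

Section~\ref{s:grow} constructs the trees. Besides the bound above, we
obtain expected time $\Oh(\tau\log^2 n)$ for every lattice, where $\tau$ is the
total path length of its best decision tree. Section~\ref{s:lower} shows that both
terms of the main bound are worst-case optimal up to constant factors, even with
meets and with bounded error. It also shows that $\tau$ is a lower bound for
error-free algorithms without meets, on a random extension of the given lattice,
and that without joins the problem is quadratic already for $\Delta=2$.
Section~\ref{s:conc} concludes.

\section{Preliminaries}\label{s:prel}

Our terminology follows \cite{DP}. Throughout, $\LL$ is a lattice with $n\geq2$
elements, and $\log$ is to base 2. We write $x\prec y$ if $x<y$ and no element
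lies strictly between them. We put $\uc(x)=\{y\mid x\prec y\}$ and
$\lc(y)=\{x\mid x\prec y\}$. The Hasse diagram is
$H(\LL)=\{(x,y)\mid x\prec y\}$. A \emph{reverse topological sort} lists $\LL$
so that $y$ comes before $x$ whenever $x<y$.

\begin{definition}[\cite{BT}]
A set $B\subseteq\LL$ is a \emph{border for} $x$ if no $z\in B$ satisfies
$z\leq x$, and for every $y\in\uc(x)$ some $z\in B$ satisfies $z\leq y$.
\end{definition}

If $x\prec y$, $z\leq y$ and $z\not\leq x$, then $x\lor z=y$. Hence all upper
covers of $x$ are among the \emph{candidates} $x\lor z$, $z\in B$.

The elements are named $1,\ldots,n$ in an arbitrary way, so they can index
tables. An \emph{operation} is an order test, a join or a meet of two elements,
and takes unit time. So do the usual instructions on words of $\Oh(\log n)$ bits,
and drawing a uniform random index. As $x\leq y$ means $x\lor y=y$, order tests
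are a special case of joins. An algorithm is \emph{Las Vegas} if its output is
always correct. Expected times in upper bounds refer only to the random choices of
the algorithm.

\begin{definition}
The \emph{degree} of $\LL$ is $\Delta=\max\{2,\max_x|\uc(x)|\}$. Its
\emph{meet-dimension} $d$ is the least number of chains such that there is an
injective map $g=(g_1,\ldots,g_d)$ from $\LL$ into their product with
$g_j(x\land y)=\min\{g_j(x),g_j(y)\}$ for all $x$, $y$ and $j$.
\end{definition}

By Dilworth's theorem \cite{Dil}, $\LL$ is a union of $w$ chains, where $w$ is the
largest size of an antichain. Letting $g_j(x)$ be the number of elements $u\leq x$ in
the $j$th chain shows that $d\leq w$. A family of subsets of a $k$-set that is closed
under intersection has $d\leq k$. A distributive lattice whose largest set $\uc(x)$
has $k$ elements is a sublattice of a product of $k$ chains \cite{Dil}. These $k$ covers
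generate $2^k$ elements, so in this case $d\leq\log n$.

We use two standard tools. The first is Hoeffding's inequality \cite{Hoe}: among $r$
independent uniform draws from a set, the fraction that falls in a fixed subset exceeds
its expectation by $\varepsilon$ or more with probability at most
$e^{-2r\varepsilon^2}$, and the same holds for falling short. The second is that, after
linear-time preprocessing of a rooted tree, the lowest common ancestor of two nodes can
be found in constant time~\cite{HT}.

\section{Borders from Pivot Trees}\label{s:pivot}

The algorithms of \cite{BT} start from a sort and update one border along it. We obtain
the sort and all the borders from a single structure.

\begin{definition}
Consider a binary tree in which each internal node has a yes-child, a no-child, and a
label $z\in\LL$ called its \emph{pivot}. An element $x$ travels down from the root,
going to the yes-child exactly when $z\leq x$. The \emph{cell} of a node is the set of
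elements that reach it. The tree is a \emph{pivot tree} if the cell of every leaf has
exactly one element.
\end{definition}

In a pivot tree $T$, let $z_1(x),\ldots,z_{h(x)}(x)$ be the pivots on the path of $x$.
The \emph{length} of $T$ is $\|T\|=\sum_x h(x)$, which is at least $n$. We denote by
$\tau(\LL)$ the least length of a pivot tree for $\LL$. Pivot trees exist, because any
two elements are separated by taking one of them as the pivot.

The \emph{leaf order} lists the elements with each yes-subtree before the corresponding
no-subtree. For $x\neq x'$, let $\ell(x,x')$ be the number of internal nodes common to
their paths. The two elements give the same answer at all of these nodes but the last,
where the earlier element answers yes and the later one no. If $u$, $v$, $x$ appear in
this order, then
\begin{equation}\label{eq:lca}
\ell(u,x)=\min\{\ell(u,v),\ell(v,x)\}.
\end{equation}

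\begin{proposition}\label{p:border}
If $x<y$ and $\ell=\ell(x,y)$, then $z_\ell(x)\leq y$ and $z_\ell(x)\not\leq x$.
Consequently, the leaf order is a reverse topological sort, and the pivots
$z_i(x)\not\leq x$ form a border for $x$.
\end{proposition}

\begin{proof}
The pivot $z_\ell(x)$ is below exactly one of $x$ and $y$, and whatever is below $x$ is
below $y$.\qed
\end{proof}

In particular, $|H(\LL)|\leq\tau(\LL)$. We will also need two properties of cells.

\begin{lemma}\label{l:cell}
Every cell $F$ is closed under meets, and therefore has a least element if it is nonempty.
If $u\leq v\leq u'$ with $u,u'\in F$, then $v\in F$.
\end{lemma}

\begin{proof}
Both properties hold for the sets $\{u\mid z\leq u\}$ and $\{u\mid z\not\leq u\}$, and are
preserved by intersections.\qed
\end{proof}

\subsection{Counting in Place of Embedding}

It remains to tell which candidates are covers, and comparing them pairwise is too slow.
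For each $y$, iPred summarizes the lower covers found so far by a meet in a distributive
lattice. We show that, in any lattice, the last of these covers carries enough
information. For $x<y$ and $\ell\leq h(x)$, define
\[
c(x,y,\ell)=\bigl|\{\,i\leq\ell\mid x\lor z_i(x)=y\,\}\bigr|.
\]

\begin{theorem}\label{th:test}
Fix a pivot tree. Let $x<y$, and let $Y$ be the set of lower covers of $y$ that precede $x$
in the leaf order. If $Y$ is empty, then $x\prec y$. Otherwise, let $x^*$ be the last
element of $Y$ and let $\ell=\ell(x,x^*)$. Then
\[
x\prec y\quad\Longleftrightarrow\quad c(x,y,\ell)=c(x^*,y,\ell)+1 .
\]
\end{theorem}

\begin{proof}
If $x\not\prec y$, there is $x'$ with $x<x'\prec y$, and $x'\in Y$ by
Proposition~\ref{p:border}. This proves the first claim.

Let $Y$ be nonempty, and let $z_1,\ldots,z_\ell$ be the pivots common to $x$ and $x^*$.
Let $N$ be the number of indices $i\leq\ell$ with $z_i\leq y$, and $a$ the number with
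$z_i\leq x$. Since $x^*$ precedes $x$, the number with $z_i\leq x^*$ is $a+1$.

As $x^*\prec y$, we have $x^*\lor z_i=y$ exactly when $z_i\leq y$ and $z_i\not\leq x^*$.
Thus $c(x^*,y,\ell)=N-a-1$. Likewise, $x\lor z_i=y$ requires $z_i\leq y$ and
$z_i\not\leq x$. Hence $c(x,y,\ell)\leq N-a$, with equality if $x\prec y$.

Suppose now that $x\not\prec y$, and take $x'\in Y$ as above. Either $x^*=x'$, or $x^*$ lies
between $x'$ and $x$ in the leaf order. By (\ref{eq:lca}), the index $i=\ell(x,x')$ is at
most $\ell$. Proposition~\ref{p:border} gives $z_i\leq x'$ and $z_i\not\leq x$, so $i$ is one
of the $N-a$ indices. However, $x\lor z_i\leq x'<y$. Therefore $c(x,y,\ell)<N-a$.\qed
\end{proof}

The number $N$ would be expensive to compute for each candidate. It cancels out of the test.

\subsection{The Pivot iPred Algorithm}

In Algorithm~\ref{a:ipred}, the entry $\LC[y]$ holds the last lower cover of $y$ found so far.
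The list $\Pos[y]$ holds positions on the path of that cover whose pivots generate $y$; its
size is stored with it.

\begin{algorithm}[ht]
$H=\emptyset$; all entries of $\LC$ are undefined\;
\For{$x$ \emph{in} $\LL$, \emph{in leaf order}}{
  compute $x\lor z_i(x)$ for $i=1,\ldots,h(x)$\;
  candidates $=$ the values obtained, other than $x$\;
  \For{$y$ \emph{in candidates}}{
    $G=$ the increasing list of all $i$ with $x\lor z_i(x)=y$\;
    cover $=$ true\;
    \If{$\LC[y]$ \emph{is defined}}{
      $\ell=\ell(x,\LC[y])$\;
      delete the entries greater than $\ell$ from the end of $\Pos[y]$\;
      cover $=$ ($G$ has exactly $|\Pos[y]|+1$ entries $\leq\ell$)\;
    }
    \If{\emph{cover}}{
      add $(x,y)$ to $H$; $\LC[y]=x$; $\Pos[y]=G$\;
    }
  }
}
\medskip
\caption{The Pivot iPred Algorithm}\label{a:ipred}
\end{algorithm}

\begin{theorem}\label{th:ipred}
Given a pivot tree $T$ and unit-cost joins, Algorithm~\ref{a:ipred} computes $H(\LL)$
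deterministically, with $\|T\|$ joins and in time $\Oh(\|T\|)$.
\end{theorem}

\begin{proof}
We show by induction that, when $x$ is reached, the edges leaving earlier elements have been
found correctly, and $\LC[y]$ is the last lower cover of $y$ before $x$, if there is one. While
$\LC[y]=x^*$ stays fixed, $\ell(x,x^*)$ does not increase as $x$ advances, by (\ref{eq:lca}). So
deleted entries are never needed again, and $|\Pos[y]|=c(x^*,y,\ell)$ at the moment of the test.
By Proposition~\ref{p:border} every upper cover of $x$ is a candidate, and by
Theorem~\ref{th:test} exactly the covers are accepted. This completes the induction.

All the lists $G$ for one $x$ are built in time $\Oh(h(x))$ with a table indexed by elements, and
their sizes add up to at most $h(x)$. Each entry is scanned once and deleted at most once. The
value $\ell$ is read from the depth of a lowest common ancestor.\qed
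\end{proof}

\section{Growing Pivot Trees}\label{s:grow}

We grow trees from the root. To \emph{split} a cell $F$ by $z$ is to compare $z$ with all of $F$
and create the two children; if one child would be empty, no node is created. The length of the
finished tree is at most the number of comparisons made in splits. By Theorem~\ref{th:ipred}, it
is therefore enough to bound the time spent growing the tree. Only order tests are used for this.

\subsection{Competing with the Shortest Tree}

Our first method applies to a random sample the greedy rule for decision trees, which always takes
the most balanced question \cite{KPB}. It is affordable because good pivots can be found inside
the cell.

\begin{theorem}\label{th:tau}
There is a Las Vegas algorithm that, given the elements of any lattice $\LL$ and unit-cost joins,
computes $H(\LL)$ in expected time $\Oh(\tau(\LL)\log^2 n)$.
\end{theorem}

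For the analysis, fix a pivot tree $T^*$ of length $\tau(\LL)$, with depths $h^*(x)$, and write
$D(F)=\sum_{x\in F}h^*(x)$. The main step is the following.

\begin{lemma}\label{l:refine}
A cell $F$ with $|F|\geq2$ can be refined by splits into cells of size at most $\frac78|F|$ in
expected time $\Oh(D(F)\log n)$.
\end{lemma}

\begin{proof}
If $|F|<8$, any split that separates two elements will do. Otherwise we make the following attempt
for $\kappa=1,2,4,\ldots$, until one succeeds.

Draw a multiset $S$ of $\lceil 64\kappa\ln(4n)\rceil$ independent uniform elements of $F$, and test
$z\leq u$ for all $z\in F$ and $u\in S$. Start with $S'=S$. While $|S'|>\frac34|S|$, choose $z\in F$ that
divides $S'$ as evenly as possible, and keep a larger side as $S'$. Give up if no $z$ divides $S'$, or if
$\kappa$ steps do not suffice. Otherwise carry out the same sequence of splits on $F$. The attempt
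succeeds if all resulting cells have size at most $\frac78|F|$; failed attempts are discarded.

We keep, for each $z\in F$, the number of members of $S'$ above it. Removing a member of $S'$ costs
$\Oh(|F|)$, and there are at most $\min\{\kappa,|F|\}$ steps. So an attempt takes time
$\Oh(\kappa|F|\log n)$.

Put $\lambda=8D(F)/|F|$, and call $x\in F$ \emph{deep} if $h^*(x)>\lambda$. At most $|F|/8$ elements are
deep. Consider the set of deep elements, the singletons, and all subsets of $F$ defined by at most $\kappa$
conditions $z\leq u$ or $z\not\leq u$. These are at most $1+n+(2n+1)^\kappa\leq(4n)^\kappa$ sets. By
Hoeffding's inequality, except with probability $2(4n)^{-\kappa}\leq\frac14$, each of them has frequencies
in $S$ and in $F$ that differ by at most $\frac18$. We claim that the attempt then succeeds, provided that
$\kappa\geq\lambda$.

Suppose $|S'|>\frac34|S|$. Walk down $T^*$, taking at each node an answer given by at least half of $S'$.
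Stop at a leaf or after $\lfloor\lambda\rfloor$ steps. A member of $S'$ that follows the whole walk is either
deep or equal to the element at the leaf reached. Each case accounts for at most $|S|/4$ members. Hence more
than $|S|/4$ members leave the walk, and one of its pivots $z$ has more than $|S|/(4\lambda)$ members of $S'$
on its smaller side. By Lemma~\ref{l:cell}, the meet of $\{u\in F\mid z\leq u\}$ belongs to $F$, and it divides
$F$ exactly as $z$ does. So each greedy step removes more than $|S|/(4\lambda)$ members, and $\kappa$ steps
suffice. Each resulting cell contains at most $\frac34$ of $S$, hence at most $\frac78$ of $F$.

Once $\kappa\geq\lambda$, the cost bound doubles from one attempt to the next, while each attempt fails with
probability at most $\frac14$. The expected total is $\Oh(\lambda|F|\log n)=\Oh(D(F)\log n)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:tau}]
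Apply the lemma recursively, starting from $\LL$. There are $\Oh(\log n)$ levels of recursion. The cells of one
level are disjoint, so their values $D(F)$ add up to at most $\tau(\LL)$. Finish with
Algorithm~\ref{a:ipred}.\qed
\end{proof}

\subsection{Finding a Maximal Heavy Element}

For tight bounds we cannot afford a logarithmic number of samples per element. Given a cell $R$, let
$\varphi(x)$ be the fraction of the elements $u\in R$ with $x\leq u$. We look for an element $b$ with
$\varphi(b)$ large and $\varphi$ small everywhere above it. We use a test in stages with slowly moving
thresholds, in the spirit of median elimination \cite{EMM}.

\begin{lemma}\label{l:heavy}
There is a procedure $\mathrm{Heavy}(R,k)$ that, given a cell $R$ with $|R|\geq2$ and an integer $k\geq2$,
returns some $b\in R$ in expected time $\Oh(k^3|R|)$. With probability at least $1-1/(4k^2)$, we have
$\varphi(b)\geq1/(2k)$, and $\varphi(x)<1/k$ for all $x\in R$ with $x>b$.
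\end{lemma}

\begin{proof}
Let $s=|R|$, $J=\lceil\log s\rceil$ and $p_j=(1+1/j)/(2k)$. The \emph{trial} of $x$ has stages
$j=1,\ldots,J$. Stage $j$ draws $N_j=96k^3j^5$ independent uniform elements $u\in R$, and is passed if
$x\leq u$ for a fraction at least $(p_j+p_{j+1})/2$ of them. The trial rejects at the first failed stage,
and accepts if there is none.

The procedure sets $b$ to the least element of $R$, found by one scan. It then visits $R$ in uniformly random
order. On visiting an element $x>b$ it runs the trial of $x$, and sets $b=x$ if the trial accepts. In the
analysis we regard all trials as drawn in advance, independently.

We have $(p_j-p_{j+1})/2\geq1/(8kj^2)$. Put $\delta_j=e^{-3kj}$. By Hoeffding's inequality, stage $j$ is failed
with probability at most $\delta_j$ if $\varphi(x)\geq p_j$, and passed with probability at most $\delta_j$ if
$\varphi(x)<p_{j+1}$. Put $\varepsilon=2e^{-3k}$, so that $\sum_j\delta_j\leq\varepsilon<\frac12$.

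\emph{Correctness.} The probability that some $x$ with $\varphi(x)<1/(2k)$ is accepted is at most
$s\delta_J\leq\varepsilon^J\leq\varepsilon$. The initial $b$ has $\varphi(b)=1$, so the first requirement fails
with probability at most $\varepsilon$.

Now let $\varphi(x)\geq1/k=p_1$. The trial of $x$ rejects with probability at most $\varepsilon$. Let $A_x$ be the
event that the output would be strictly below $x$ if this trial rejected. It depends only on the visiting order
and the other trials. If $A_x$ holds and the trial accepts, the output is $x$. Indeed, $b$ only increases, so
$x>b$ when $x$ is visited. Moreover, no $y>x$ has an accepting trial, since $y$ would also have been taken in the
run where $x$ is rejected. Hence
\[
\Pr[\text{output}<x]\leq\varepsilon\Pr[A_x]\leq
\frac{\varepsilon}{1-\varepsilon}\Pr[\text{output}=x].
\]
Summing over these $x$, the second requirement fails with probability at most $2\varepsilon$. Finally,
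$3\varepsilon\leq1/(4k^2)$ for $k\geq2$.

\emph{Time.} Fix $x$, and let $j_0$ be the least $j$ with $\varphi(x)\geq p_{j+1}$, or $\infty$ if there is none.
A stage $j$ with $2\leq j\leq j_0$ is reached with probability at most $\delta_{j-1}$. So the stages up to $j_0$ cost
$\Oh(N_1+\sum_{j\geq2}\delta_{j-1}N_j)=\Oh(k^3)$ in expectation. For $j>j_0$ we have $\varphi(x)\geq p_j$. Thus a trial
that reaches stage $j_0+1$ accepts with probability at least $\frac12$. As a complete trial costs $\Oh(k^3J^6)$, the
expected cost of the trial of $x$ is
\[
\Oh\bigl(k^3+k^3J^6\Pr[\text{the trial of $x$ accepts}]\bigr).
\]
Whether a trial is run is independent of its own draws. The total expected cost is therefore $\Oh(k^3s+k^3J^6M)$,
where $M$ is the expected number of changes of $b$.

To bound $M$, fix all trials, and consider the set $A$ of elements strictly above the current $b$ whose trials accept.
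None of them has been visited yet, so the next value of $b$ is uniform in $A$. On average, a member of $A$ has fewer
than $|A|/2$ members of $A$ strictly above it. Thus more than $t$ changes occur with probability at most $s/2^t$, and
$M=\Oh(J)$. Since $J^7=\Oh(s)$, the lemma follows.\qed
\end{proof}

\subsection{The Grow Algorithm}

Algorithm~\ref{a:grow} repeatedly cuts off the elements above a heavy $b$, and divides them along the upper covers of
$b$. This alternation follows the decomposition that Munro, Sandlund and Sinnamon \cite{MSS} compute from a known Hasse
diagram. Here the degree is unknown, so the parameter $k$ adapts: a cell that was expensive to reach asks for a larger
reduction in size at the next call.

\begin{algorithm}[ht]
$R=F$\;
\While{$|R|\geq2$ \emph{and fewer than $2k^2$ iterations have been made}}{
  $b=\mathrm{Heavy}(R,k)$\;
  split $R$ by $b$: \ $U=\{u\in R\mid b\leq u\}$, \ $R=R-U$\;
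  $i=0$\;
  \While{$U\neq\{b\}$}{
    $i=i+1$\;
    $z=$ a minimal element of $U-\{b\}$, found by one scan\;
    split $U$ by $z$: \ $V=\{u\in U\mid z\leq u\}$, \ $U=U-V$\;
    \If{$|V|\geq2$}{$\mathrm{Grow}(V,\max\{2,\lfloor i^{1/5}\rfloor\})$\;}
  }
}
\If{$|R|\geq2$}{$\mathrm{Grow}(R,2)$\;}
\medskip
\caption{$\mathrm{Grow}(F,k)$}\label{a:grow}
\end{algorithm}

Each iteration of the outer loop makes $b$ a leaf. So $\mathrm{Grow}(\LL,2)$ ends with a pivot tree, whatever Heavy
returns. We call the pivots $z$ of the inner loop \emph{cover pivots}.

\begin{lemma}\label{l:covers}
Each execution of the inner loop has at most $\Delta$ iterations. Along its whole path, each element answers no to at
most $d$ cover pivots.
\end{lemma}

\begin{proof}
The set $U$ is a cell with least element $b$. By Lemma~\ref{l:cell}, it contains everything between $b$ and $z$. Hence
$b\prec z$, which gives the first claim.

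Let $g$ be a meet-embedding into $d$ chains, and choose $j$ with $g_j(z)>g_j(b)$. If $u\in U$ has $g_j(u)>g_j(b)$, then
$g_j(u\land z)>g_j(b)$. So $b<u\land z\leq z$, and therefore $z\leq u$. Thus $g_j$ is constant on $U-V$, although it was
not constant on $U$. Cells shrink along a path, so this happens at most once for each $j$.\qed
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:main}
Given the elements of any lattice $\LL$ and unit-cost joins, $\mathrm{Grow}(\LL,2)$ followed by
Algorithm~\ref{a:ipred} always computes $H(\LL)$. If $\LL$ has degree $\Delta$ and meet-dimension $d$, the expected time is
\[
\Oh\bigl(n\cdot\min\{\Delta\log_\Delta n,\ d+\log n\}\bigr).
\]
\end{theorem}

\begin{proof}
Correctness is Theorem~\ref{th:ipred}. Fix $x\in\LL$, and let $\mathrm{Grow}(F_t,k_t)$, $t=1,\ldots,r$, be the calls with
$x\in F_t$. Let $i_t$ be the number of cover pivots that call $t$ itself puts on the path of $x$; it is 0 if $x$ stays in
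$R$. In all cases,
\[
k_1=2,\qquad k_{t+1}=\max\{2,\lfloor i_t^{1/5}\rfloor\}.
\]

In a call $\mathrm{Grow}(F,k)$, the runs of Heavy and the splits by $b$ take expected time $\Oh(k^5|F|)$, which we charge
evenly to the elements of $F$. An inner iteration costs $\Oh(|U|)$, not counting recursion, which we charge to the elements
of $U$. Since $k_{t+1}^5\leq32+i_t$, the expected charge to $x$ is
\begin{equation}\label{eq:charge}
\Oh\Bigl(\mathbb{E}\Bigl[\,r+\sum_{t\leq r}i_t\Bigr]\Bigr).
\end{equation}

Say that a call is \emph{good} if all its own runs of Heavy meet the requirements of Lemma~\ref{l:heavy}. Whatever happened
before the call, this has probability at least $\frac12$. In a good call, every $V$ has size less than $|F|/k$. If the last
line makes a call, then $|R|\leq(1-1/(2k))^{2k^2}|F|\leq|F|/k$. Hence $|F_{t+1}|\leq|F_t|/k_t$ whenever call $t<r$ is good.
As $k_r\leq n$, the sum of $\log k_t$ over the good calls is at most $2\log n$. The value $k_t$ is fixed before call $t$
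begins, so
\begin{equation}\label{eq:logs}
\mathbb{E}[r]\leq\mathbb{E}\Bigl[\sum_{t\leq r}\log k_t\Bigr]\leq4\log n .
\end{equation}

In each call, $x$ answers yes to at most one cover pivot. Lemma~\ref{l:covers} then gives $\sum_ti_t\leq d+r$, so
(\ref{eq:charge}) is $\Oh(d+\log n)$.

For the other bound, recall that $i_t\leq\Delta$, and let $t<r$. If $i_t>\sqrt\Delta$, then $k_{t+1}^2\geq i_t^{1/5}$ gives
$\log k_{t+1}\geq(\log\Delta)/20$. If $i_t\leq\sqrt\Delta$, then $i_t=\Oh(\Delta/\log\Delta)$ and $\log k_{t+1}\geq1$. In
both cases $i_t=\Oh((\Delta/\log\Delta)\log k_{t+1})$. Also $i_r\leq\Delta\leq\Delta\log_\Delta n$. By (\ref{eq:logs}), the
charge (\ref{eq:charge}) is $\Oh(\Delta\log_\Delta n)$. Summing over $x$ completes the proof.\qed
\end{proof}

If meets have unit cost too, we can interleave this algorithm with its run on the dual lattice and stop when either ends.
Then $\Delta$ may count lower covers instead, and $d$ may refer to a join-embedding. In particular, suppose that the
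hypothesis of the generalized iPred algorithm holds, with a distributive lattice that is a sublattice of a product of $d'$
chains. Then the expected time is $\Oh(n(d'+\log n))$, and neither that lattice nor the embedding has to be known.

\section{Lower Bounds}\label{s:lower}

We count only operations, and allow the algorithm to know $\top$ and $\bot$. An algorithm has \emph{bounded error} on a class
if, on each lattice of the class, its output is correct with probability at least $\frac34$. The first construction adapts
the one used for trees in \cite{BG}, where elements hang at random below the leaves of a known tree. Since meets and joins
return names of elements, and so reveal more than distances do, we give a full proof.

\begin{theorem}\label{th:lower}
Let $n\geq16$, and allow order tests, meets and joins. Computing Hasse diagrams with bounded error needs, in the worst case,
an expected number of operations that is
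\begin{enumerate}
\item $\Omega(n\Delta\log_\Delta n)$ on the $n$-element lattices in which every element has at most $\Delta$ upper and at most
$\Delta$ lower covers, for $2\leq\Delta\leq n$;
\item $\Omega(n(d+\log n))$ on the $n$-element lattices of width at most $d$, and hence on those of meet-dimension at most $d$,
for $1\leq d\leq n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q\geq2$ and $m\geq1$ satisfy $q^m\leq n/8$. For each word $\alpha$ of length at most $m$ over $\{1,\ldots,q\}$, take two
elements $\alpha^-$ and $\alpha^+$, whose word $\alpha$ is known to the algorithm. These are at most $4q^m\leq n/2$ elements.
Each of the other $r\geq n/2$ elements receives a hidden word of length $m$, with independent uniform letters.

If $|\alpha|=m$, let $K(\alpha)$ be the chain formed by $\alpha^-$, the elements with hidden word $\alpha$ in the order of their
names, and $\alpha^+$. If $|\alpha|<m$, form $K(\alpha)$ by placing $K(\alpha1),\ldots,K(\alpha q)$ side by side, with $\alpha^-$
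below and $\alpha^+$ above. The input is $K$ of the empty word. It is a lattice of width $q^m$, with at most $q$ upper and $q$
lower covers per element. Different hidden words give different diagrams.

The result of an operation on two distinct elements is determined by the longest common prefix $\gamma$ of their words. If one
word is a prefix of the other, the elements are comparable and their names determine the order. Otherwise, their meet is
$\gamma^-$ and their join is $\gamma^+$. We therefore answer by comparing the two words letter by letter, until a mismatch or
the end of a word.

We give the algorithm some extra information. A hidden letter is \emph{open} until we disclose its value. A comparison that
involves an open letter is a \emph{hit} if the two letters agree, and a \emph{miss} otherwise. After a hit we disclose both
letters. We also disclose a letter as soon as it has taken part in $\lceil q/2\rceil$ misses. This information determines every
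answer, and each operation causes at most one miss.

Fix the random choices of the algorithm, and put $a=\lfloor q/2\rfloor$. At any moment, the hidden letters are uniformly
distributed subject to the disclosed values and to the inequalities coming from misses. An open letter occurs in fewer than
$\lceil q/2\rceil$ inequalities. So, given all other letters, it has at least $a+1$ equally likely values. A comparison involving
it is thus a hit with probability at most $1/(a+1)$, and $\mathbb{E}[\text{hits}]\leq\mathbb{E}[\text{misses}]/a$. The expected
number of disclosed letters is at most
\[
2\,\mathbb{E}[\text{hits}]+\frac{2\,\mathbb{E}[\text{misses}]}{\lceil q/2\rceil}
\leq\frac4a\,\mathbb{E}[\text{misses}].
\]
This remains true after averaging over the random choices. If a letter is still open at the end, the output is wrong with
conditional probability at least $\frac12$. Hence all $rm$ letters are disclosed with probability at least $\frac12$. The expected
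number of operations is therefore at least $arm/8=\Omega(nqm)$.

For the first claim take $q=\min\{\Delta,\lfloor n/8\rfloor\}$ and $m=\lfloor\log_q(n/8)\rfloor$. For the second, taking $m=1$ and
$q=\min\{d,\lfloor n/8\rfloor\}$ gives $\Omega(nd)$ when $d\geq2$. On a chain every operation is a comparison, so the usual bound
for sorting gives $\Omega(n\log n)$ for every $d$.\qed
\end{proof}

With $m=1$ and $q=\lfloor n/8\rfloor$, these lattices have $\Oh(n)$ edges and need $\Omega(n^2)$ operations. So no algorithm in this
model runs in time nearly linear in the size of the diagram on all lattices.

The initial sort can be just as expensive. Consider $n-2$ incomparable elements between $\bot$ and $\top$. Making two of them comparable,
in either direction, gives a lattice and changes only the operations on that pair. A Las Vegas topological sort must therefore examine
every such pair.

We turn to Theorem~\ref{th:tau}. Given $\LL$ and a map $\pi:\{1,\ldots,n\}\to\LL$, let $\LL^\pi$ be obtained by adding a new top $\top'$ and
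elements $a_1,\ldots,a_n$, where $a_j$ has the single lower cover $\pi(j)$ and the single upper cover $\top'$. For $u\in\LL$ and $i\neq j$ we
have $a_j\land u=\pi(j)\land u$ and $a_i\land a_j=\pi(i)\land\pi(j)$, so $\LL^\pi$ is a lattice.

\begin{theorem}\label{th:taulower}
Let $\LL$ be any lattice, and let $\pi$ be a uniformly random map. Every Las Vegas algorithm that computes $H(\LL^\pi)$ by joins and order tests
makes at least $\tau(\LL)$ operations in expectation, even if it knows $\LL$. On the other hand,
$\mathbb{E}[\tau(\LL^\pi)]\leq8\tau(\LL)$.
\end{theorem}

\begin{proof}
The only joins and order tests that depend on $\pi$ involve one $a_j$ and one $u\in\LL$. They reveal just whether $u\leq\pi(j)$, since $a_j\lor u$ is
$a_j$ in that case and $\top'$ otherwise. Fix $j$, the random choices of the algorithm, and all values of $\pi$ except $\pi(j)$. The operations on $a_j$
then form a decision tree that identifies $\pi(j)$. Deleting the questions that do not divide their cell turns it into a pivot tree for $\LL$. So there
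are at least $\tau(\LL)/n$ such operations on average. Summing over $j$ gives the first claim.

For the second, split by $\top'$, continue with a shortest pivot tree $T^*$ of $\LL$, and at the leaf of $x$ use as pivots the $c_x$ elements $a_j$ with
$\pi(j)=x$. This tree has length at most $1+\sum_x(1+c_x)(1+h^*(x)+c_x)$. Since $\mathbb{E}[c_x]=1$ and $\mathbb{E}[c_x^2]\leq2$, its expected length is at
most $1+2\tau(\LL)+5n\leq8\tau(\LL)$.\qed
\end{proof}

Thus, on these extensions of any lattice, the algorithm of Theorem~\ref{th:tau} is within a factor $\Oh(\log^2n)$ of every Las Vegas algorithm without meets,
including those designed for that lattice. Finally, we show that the joins in Theorem~\ref{th:main} cannot be replaced by the other operations.

\begin{proposition}\label{p:nojoin}
With order tests and meets only, computing the Hasse diagrams of $n$-element lattices of degree $\Delta=2$ with bounded error needs $\Omega(n^2)$ expected
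operations in the worst case.
\end{proposition}

\begin{proof}
Let $\LL_0$ consist of a chain $c_1<\cdots<c_r$, pairwise incomparable elements $a_i\succ c_i$, and a top. This gives $n=2r+1$; for even $n$, add a new bottom.
For $i<j$, let $\LL_{ij}$ have the additional relation $a_i<a_j$. In $\LL_{ij}$ we have $a_i\land a_j=a_i$, and all meets and order tests on other pairs are as in
$\LL_0$. All these posets are lattices of degree 2.

The runs on $\LL_0$ and on $\LL_{ij}$ coincide until the pair $\{a_i,a_j\}$ is examined. Both runs are correct with probability at least $\frac34$, so on $\LL_0$ this
pair is examined with probability at least $\frac12$. There are $\binom r2$ such pairs.\qed
\end{proof}

\section{Conclusions and Future Work}\label{s:conc}

With unit-cost operations, the randomized worst-case complexity of computing the Hasse diagram of a lattice is $\Theta(n\Delta\log_\Delta n)$ in terms of the degree,
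$\Theta(n(d+\log n))$ in terms of the meet-dimension, and $\Theta(n(w+\log n))$ in terms of the width. One algorithm attains all three bounds. A distributive embedding,
which iPred needs for its correctness, appears here only in the analysis of the running time.

The bounds apply to the lattices that motivated \cite{BT}. A concept lattice with $k$ attributes, ordered by inclusion of intents, needs $\Oh(nk)$ operations in expectation.
A lattice of equivalence relations on $k$ points that is closed under intersection needs $\Oh(nk^2)$, as each relation is a set of pairs. In an implementation these numbers
must be multiplied by the actual cost of a join, which may involve a closure computation and a dictionary search.

Three questions remain open. Our trees are grown at random, and we do not know whether meets and joins allow the same bounds deterministically. The factor $\log^2n$ in
Theorem~\ref{th:tau} may not be necessary. Finally, our lower bound in terms of $\tau$ excludes meets; a lattice-by-lattice measure of the complexity with both operations
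would have to account for questions ``is $x\leq z$?'' as well.

\section{Appendix}

We run Algorithm~\ref{a:ipred} on the two examples used in \cite{BT}. The first has the edges $\bot\prec3\prec2\prec\top$, $\bot\prec4\prec1\prec\top$ and $4\prec2$.
Take 1 as the root pivot, split its no-cell by 4, and split each of the cells $\{\top,1\}$, $\{2,4\}$ and $\{3,\bot\}$ by 3. The leaf order is $\top,1,2,4,3,\bot$.
Table~\ref{tb:run} has one row for each candidate; a dash means that $\LC[y]$ is still undefined.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$x$ & pivots & joins & $y$ & $x^*=\LC[y]$ & $\ell$ & $c(x,y,\ell)$ & $c(x^*,y,\ell)$ & edge\\
\hline
1 & $1,3$ & $1,\top$ & $\top$ & -- & & & & yes\\
\hline
2 & $1,4,3$ & $\top,2,2$ & $\top$ & 1 & 1 & 1 & 0 & yes\\
\hline
4 & $1,4,3$ & $1,4,2$ & 1 & -- & & & & yes\\
 & & & 2 & -- & & & & yes\\
\hline
3 & $1,4,3$ & $\top,2,3$ & $\top$ & 2 & 2 & 1 & 1 & no\\
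 & & & 2 & 4 & 2 & 1 & 0 & yes\\
\hline
$\bot$ & $1,4,3$ & $1,4,3$ & 1 & 4 & 2 & 1 & 1 & no\\
 & & & 4 & -- & & & & yes\\
 & & & 3 & -- & & & & yes\\
\hline
\end{tabular}
\medskip
\caption{A run of the Pivot iPred algorithm}\label{tb:run}
\end{center}
\end{table}

The second is the nondistributive lattice with three incomparable elements $1,2,3$ between $\bot$ and $\top$. There the test of iPred, applied without an embedding, misses the
edge $3\prec\top$. Use the pivots $1,2,3$ along the no-branches, and split $\{\top,1\}$ by $\top$. When $x=3$ is reached, we have $\LC[\top]=2$ and $\ell=2$. The common pivots are 1
and 2, so $c(3,\top,2)=2$ and $c(2,\top,2)=1$, and the edge is accepted.

\end{document}
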